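# Implicit Equalities of Quasipolynomial Degree for the Optimal Solution Set of the Polynomial Programming Problem, and the Dimension Formula

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a polynomial programming problem in $n\ge2$ real variables whose objective and constraints have degree at most $D$. We prove that each irreducible component of the Zariski closure of its optimal solution set is given, outside a proper subvariety, by a nonsingular system of degree at most $D\,n^{O(\log n)}$. The bound does not depend on the coefficients or on the number of constraints, and no regularity is assumed. It yields a formula for the dimension of the optimal solution set in terms of the rank of its implicit equalities of this degree. The main step is an interpolation theorem: polynomials of degree $D\,n^{O(\log n)}$ take arbitrary values at the isolated real solutions of any system of equations of degree $D$, whatever the dimension of its complex solution set.

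## 1. INTRODUCTION

Which equations hold on the optimal solution set of a mathematical program, and how do they determine its dimension? For linear programs, Kantor [8] answered both questions by means of a normal form of the optimal tableau. It displays the variables that vanish on all optimal solutions, and the dimension is obtained by counting.

We study the same questions for the *polynomial programming problem* (PPP): maximize a polynomial subject to finitely many polynomial equations and inequalities. Throughout, there are $n\ge2$ real variables and all degrees are at most $D\ge1$. The constraints may now give the wrong rank at every optimal solution, and their complex solutions may give the wrong dimension. For example, $x_1^2+x_2^2=0$ has the real consequences $x_1=0$ and $x_2=0$, and these are needed to see the dimension. Our aim is to bound the degree of the consequences that are needed.

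Section 2 treats isolated real solutions of a system of equations. We show that they can be interpolated, together with their algebraic conjugates, in degree $D\,n^{O(\log n)}$. Section 3 reduces the general case to this one. Every component of the optimal solution set has a *normal form* of degree $D\,n^{O(\log n)}$, which describes it outside a proper subvariety. Section 4 contains the dimension formula and its companions. These are existence theorems. We do not bound the degree of sum-of-squares certificates for the equations, and we leave open whether $n^{O(\log n)}$ can be replaced by a power of $n$.

For reduced components of a *complex* solution set, interpolation bounds of order $nD$ are due to Chardin and Philippon [5]. In the real case, the estimates of Milnor [12] and of Roy and Vorobjov [15] give the degree $D^{O(n)}$ for both of our problems. For generators of the real radical, Neuhaus [14] gives a doubly exponential bound, and Safey El Din, Yang and Zhi [16] give $D^n$ when the complex solution set is smooth. Walsh [18] obtains estimates of the same shape as our Lemma 3 for real connected components, with constants that depend on $n$. Polynomials that separate the nonsingular real points from the singular ones are used in computing real dimension; see [7] and the discussion in [9].

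The difficulty is that the real solutions may lie in the singular locus of the complex solution set, then in the singular locus of that locus, and so on up to $n$ times. Each passage to a singular locus multiplies the degree by a power of $n$, so this approach loses an exponential factor. We show that one power of $n$ is enough to *halve* the relevant dimension. The proof uses three known tools: parity under complex conjugation, as in Sullivan [17]; the de Rham theorem of Bloom and Herrera [2]; and the method of Angehrn and Siu [1] for cutting down log canonical centers.

## 2. ISOLATED REAL SOLUTIONS OF A SYSTEM OF POLYNOMIAL EQUATIONS

Let $F$ be a subfield of $\mathbb R$, and consider a system

$$f_1(x)=f_2(x)=\cdots=0,\qquad f_i\in F[x_1,\dots,x_n],\quad \deg f_i\le D. \tag{1}$$

Its isolated real solutions are finite in number and algebraic over $F$ [3]. Let $\Gamma$ be the group of automorphisms of $\mathbb C$ that fix $F$ pointwise. Let $A\subset\mathbb C^n$ be the finite set of images of the isolated real solutions under $\Gamma$. We assume that $A$ is nonempty. If $F=\mathbb R$, then $A$ is just the set of isolated real solutions. Other fields will be needed in Section 3.

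We identify $\mathbb C^n$ with the chart $x_0\ne0$ of the complex projective space $\mathbb P^n$, and polynomials of degree at most $m$ with forms of degree $m$. For $S\subset\mathbb P^n$, let $\varphi_S(m)$ be the codimension, among the forms of degree $m$, of those that vanish on $S$. If $S$ lies in a variety $Y$ of pure dimension $y$, then by [4]

$$\varphi_S(m)\le \deg Y\binom{m+y}{y}\le \deg Y\,(m+1)^y. \tag{2}$$

DEFINITION 1. A finite set $S\subset\mathbb C^n$ is *$m$-independent* if $\varphi_S(m)=|S|$, that is, if polynomials of degree at most $m$ take arbitrary values on $S$.

We first attach a topological invariant to the points of $A$. Below, $\chi$ is the Euler characteristic, and cohomology has complex coefficients.

DEFINITION 2. Let $X\subset\mathbb P^n$ be an algebraic set and let $q\in\mathbb C^n$. Let $\Pi$ be a general hyperplane and $\Pi_q$ a general hyperplane through $q$. The *index* of $q$ is

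$$\iota_X(q)=\chi(X\cap\Pi_q)-\chi(X\cap\Pi).$$

Away from $q$, the hyperplane $\Pi_q$ is transversal to a Whitney stratification of $X$. Hence Thom's isotopy lemma [6] gives $\iota_X(q)=0$ if $q\notin X$. If $q\in X$, it gives

$$\iota_X(q)=1-\chi(L),\qquad L=X\cap\{|x-q|\le\varepsilon\}\cap\{\ell=\eta\}, \tag{3}$$

where $\ell=0$ is an equation of $\Pi_q$ and $0<\eta\ll\varepsilon\ll1$.

LEMMA 1. *Suppose that $X$ is invariant under $\Gamma$ and that all points of $X\cap\mathbb C^n$ satisfy* (1). *Then $\iota_X(q)$ is odd for every $q\in A\cap X$.*

*Proof.* Automorphisms of $\mathbb C$ preserve the Euler characteristic of a variety, since it can be computed by étale cohomology. So the index is constant on orbits of $\Gamma$, and we may assume that $q$ is an isolated real solution. Take $\ell$ real. Complex conjugation belongs to $\Gamma$ and acts on $L$. It has no fixed point there, because $q$ is the only real point of $X$ in the ball. Thus $\chi(L)$ is even. ■

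Next we count the points of nonzero index. It is essential that the exponent in the estimate be the dimension of a variety containing them, and not $n$.

LEMMA 2. *Let $X\subset\mathbb P^n$ be the zero set of forms of degree $\delta$, and let $X'\subset X$ be an algebraic subset of dimension at most $y\le n$. Put $e=(n+1)^2\delta$. The rank of the restriction map $H^*(X)\to H^*(X')$ is at most*

$$2^{y+1}(n+2)^{2y}\,\varphi_{X'}\big((y+1)(e+1)\big). \tag{4}$$

*Proof.* Taking general linear combinations, we may assume that $X$ is given by nonzero forms $g_1,\dots,g_r$ with $r\le n+1$. For $I\subset\{1,\dots,r\}$ put $g_I=\prod_{i\in I}g_i$. The sheaves

$$K_I^p=g_I^{\,n+1-p}\,\Omega^p\big(-|I|(n+1-p)\delta\big)\subset\Omega^p,\qquad 0\le p\le n,$$

form a subcomplex of the holomorphic de Rham complex of $\mathbb P^n$. The inclusions $K_I\subset K_{I\setminus\{i\}}$, taken with alternating signs, make their direct sum a double complex. Let $K$ be its total complex, with $K_I^p$ in degree $p-|I|$.

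For fixed $p$ we have the Koszul complex of the forms $g_i^{\,n+1-p}$, tensored with $\Omega^p$. It is exact outside $X$. Therefore $H^*(\mathbb P^n,K)=H^*(X,K|_X)$. The constants map into $K_\emptyset^0$. Restriction of the component $I=\emptyset$ to $X'$ is a map from $K$ to the complex $\Omega^\bullet_{X'}$ of Kähler differentials. We obtain maps

$$H^*(X)\longrightarrow H^*(\mathbb P^n,K)\longrightarrow H^*(X',\Omega^\bullet_{X'}). \tag{5}$$

Their composite is the restriction to $X'$ followed by the natural map $H^*(X')\to H^*(X',\Omega^\bullet_{X'})$. Bloom and Herrera [2] proved that this last map is injective for every reduced analytic space. Since $H^i(X')=0$ for $i>2y$, it suffices to bound the rank of the second arrow of (5) in degrees at most $2y$.

By GAGA, $H^*(\mathbb P^n,K)$ is computed by algebraic Čech cochains for the covering by the sets $x_i\ne0$. A component of such a cochain is $g_I^{\,n+1-p}\omega$, where $\omega$ is a section of $\Omega^p(-a)$ and $0\le a\le e$. Write $\omega$ as a linear combination of terms

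$$x^\alpha\,\frac{dx_{i_1}}{x_{i_1}}\wedge\cdots\wedge\frac{dx_{i_p}}{x_{i_p}},\qquad \alpha\in\mathbb Z^{n+1}.$$

Call the cochain *bounded* if all exponents that occur satisfy $\alpha_i\ge-e$. The Čech and Koszul differentials preserve boundedness. So does $d$, because

$$d(g_I^{\,j}\omega)=g_I^{\,j-1}(j\,dg_I\wedge\omega+g_I\,d\omega).$$

The Čech complex of $\Omega^p(-a)$ is graded by $\alpha$. If $a=0$, its cohomology lies in the multidegree $\alpha=0$. If $a>0$, Bott's formula leaves only $H^n$, which is dual to $H^0(\Omega^{n-p}(a))$ and so lies in multidegrees with $-a\le\alpha_i\le0$. Thus the bounded cochains compute the cohomology of every term of $K$, and hence that of $K$.

Choose the coordinates so that the subspace $x_0=\cdots=x_y=0$ misses $X'$. The first $y+1$ charts then cover $X'$. The image under (5) of a bounded cocycle of degree at most $2y$ is determined by the restrictions to $X'$ of its components with $I=\emptyset$ on the intersections of these charts. There are fewer than $2^{y+1}$ intersections.

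After multiplication by $(x_0\cdots x_y)^{e+1}$, each such component is a polynomial $p$-form with $p\le2y$. Its coefficients are forms of degree $(y+1)(e+1)-p$, and only their values on $X'$ matter. Since $\sum_{p\le2y}\binom{n+1}{p}\le(n+2)^{2y}$, we obtain (4). ■

LEMMA 3. *Let $X\subset\mathbb P^n$ be the zero set of forms of degree $\delta\ge2$, and let $h$ be a nonzero form of degree $\delta$. Suppose that $X\setminus\{h=0\}$ lies in an irreducible variety $Y$ of dimension $y$. Then the number of points $q\in X\cap\mathbb C^n$ with $h(q)\ne0$ and $\iota_X(q)\ne0$ is at most*

$$\deg Y\,(P\delta)^y,\qquad P=32(n+3)^5. \tag{6}$$

*Proof.* The case $y=0$ is clear, so let $y\ge1$. Let $\pi$ be the projection of the hypersurface $x_{n+1}^\delta=h$ in $\mathbb P^{n+1}$ onto $\mathbb P^n$. The action of the $\delta$th roots of unity splits $\pi_*\mathbb C$ as $\mathbb C\oplus\mathcal F$. The sheaf $\mathcal F$ is locally constant of rank $\delta-1$ where $h\ne0$, and it is zero where $h=0$.

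It follows that $H^*(X,\mathcal F)\to H^*(X\cap Y,\mathcal F)$ is an isomorphism. This map is a direct summand of the restriction map from $\pi^{-1}(X)$ to $\pi^{-1}(X\cap Y)$. The variety $\pi^{-1}(Y)$ has pure dimension $y$ and degree at most $\delta\deg Y$. Lemma 2, applied in $\mathbb P^{n+1}$, and (2) give

$$\dim H^*(X,\mathcal F)\le\beta,\qquad \beta=2^{y+1}(n+3)^{5y}\,\delta^{y+1}\deg Y. \tag{7}$$

The same bound holds for the intersection of $X$ with any linear subspace, since that intersection satisfies the same hypotheses.

Take $N$ distinct points of the kind to be counted, and a general pencil of hyperplanes $\Pi_t$, $t\in\mathbb P^1$. Let $T=\{(x,t):x\in X\cap\Pi_t\}$, and let $\mathcal G$ be the derived direct image on $\mathbb P^1$ of the pullback of $\mathcal F$ to $T$. The stalk of $\mathcal G$ at $t$ is $H^*(X\cap\Pi_t,\mathcal F)$, which has dimension at most $\beta$. The fibers of $T\to X$ are lines over the axis of the pencil and points elsewhere. Hence $\dim H^*(\mathbb P^1,\mathcal G)\le2\beta$.

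The complex $\mathcal G$ is locally constant outside a finite set $\Sigma$. Choose the parameter so that $0,\infty\notin\Sigma$. Deleting the point $\infty$, and then passing to cohomology relative to the point $0$, each change the dimension by at most $\beta$. Thus

$$\dim H^*(\mathbb C,0;\mathcal G)\le4\beta.$$

Join $0$ by disjoint paths to boundary points $t_c$ of small discs $\Delta_c$ around the points $c\in\Sigma$. Excision gives

$$H^*(\mathbb C,0;\mathcal G)=\bigoplus_{c\in\Sigma}H^*(\Delta_c,t_c;\mathcal G).$$

The summand at $c$ has Euler characteristic $\chi(\mathcal G_c)-\chi(\mathcal G_{t_c})$.

Our $N$ points lie on different members of the pencil. The member $\Pi_c$ through such a point $q$ is general among the hyperplanes through $q$. Therefore

$$\chi(\mathcal G_c)-\chi(\mathcal G_{t_c})=(\delta-1)\big(\iota_X(q)-\iota_{X\cap\{h=0\}}(q)\big)=(\delta-1)\,\iota_X(q).$$

Each point thus contributes a summand of dimension at least $\delta-1$. So $N\le4\beta/(\delta-1)$, which implies (6). ■

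To apply Lemma 3 we need a variety $Y$ that has equations of low degree and is not too large compared with the number of points on it. The next lemma supplies one for any finite set. Its proof follows the method of [1]; see also [11, Section 10.4].

LEMMA 4. *Let $B\subset\mathbb C^n$ be finite and nonempty, let $m\ge1$ be an integer, and put $\delta=n^2m$. There are forms $g_1,\dots,g_r,h$ of degree $\delta$, where $r\ge0$, and an irreducible variety $Y$ of some dimension $y$, such that:*

(I) *the forms $g_i$ vanish on $B$;*

(II) *every common zero of the $g_i$ at which $h\ne0$ lies in $Y$;*

(III) *$h$ is nonzero at no fewer than $\deg Y\cdot m^y$ points of $B$.*

*Proof.* We recall the facts that we use. A *weighted ideal* is a formal product $\mathfrak a=\prod\mathfrak a_i^{c_i}$ of nonzero ideal sheaves on $\mathbb P^n$ with positive rational exponents. If $\mathfrak a_i$ is generated by forms of degree $d_i$, we say that $\mathfrak a$ has degree at most $\sum c_id_i$. A prime divisor $E$ on a smooth birational model $W\to\mathbb P^n$ has log discrepancy

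$$a(E,\mathfrak a)=1+\operatorname{ord}_EK_{W/\mathbb P^n}-\sum c_i\operatorname{ord}_E\mathfrak a_i .$$

Let $N(\mathfrak a)$ be the union of the images of the divisors with $a(E,\mathfrak a)\le0$. Let $N^-(\mathfrak a)$ be the corresponding union for $a(E,\mathfrak a)<0$. By a *center* we mean the image of a divisor with $a(E,\mathfrak a)=0$, provided that this image is not contained in $N^-(\mathfrak a)$.

(a) There are finitely many centers. The sets $N$ and $N^-$ are closed and can be computed on any one log resolution. For small $\varepsilon>0$ we have $N(\mathfrak a^{1-\varepsilon})=N^-(\mathfrak a^{1-\varepsilon})=N^-(\mathfrak a)$.

(b) If $\mathfrak a$ has degree at most $\delta$, then $N(\mathfrak a)$ is the zero set of forms of degree $\delta$. This is the global generation of multiplier ideals that follows from Nadel's vanishing theorem [11, Section 9.4]. By (a), the same holds for $N^-(\mathfrak a)$.

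(c) If $\mathfrak a_s$ is an algebraic family of weighted ideals with fixed exponents, the set of pairs $(p,s)$ with $p\in N(\mathfrak a_s)$ is closed. This is the semicontinuity of the log canonical threshold; see [11, Section 9.5.D] and [13].

Call $\mathfrak a$ *adapted* if $B\subset N(\mathfrak a)$ and $B\not\subset N^-(\mathfrak a)$.

*Starting.* If $|B|\ge m^n$, take $Y=\mathbb P^n$, $r=0$ and $h=x_0^\delta$. Otherwise, for large $t$, counting dimensions gives a nonzero form $s$ of degree $tnm$ with multiplicity greater than $tn$ at each point of $B$. Let $c$ be the least exponent for which $B\subset N((s)^c)$. Then $c\le1/t$, so $(s)^c$ is adapted and has degree at most $nm$. We now alternate the following two steps.

*Selecting one center.* Let $\mathfrak a$ be adapted. For $p\in B\setminus N^-(\mathfrak a)$, let $C(p)$ be the nonempty set of centers through $p$. Choose such a point $q$ with $C(q)$ minimal under inclusion, and choose a minimal member $Y$ of $C(q)$. Take a form $\psi$ with $\psi(q)\ne0$ that vanishes on all centers outside $C(q)$. Put

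$$\mathfrak a'=\mathfrak a\,(\psi)^\varepsilon,\qquad \mathfrak a''=(\mathfrak a')^{1-\eta}\,I_Y^{\theta},$$

where $I_Y$ is the ideal of $Y$ and $\theta$ is the least exponent for which $q\in N(\mathfrak a'')$. Then $q\notin N^-(\mathfrak a'')$. Since $Y$ is a center of $\mathfrak a'$, the number $\theta$ tends to zero with $\eta$. Take $\varepsilon$ small, and then $\eta$ small. The increase in degree is arbitrarily small, and $N^-(\mathfrak a')\subset N^-(\mathfrak a'')$.

Fix a log resolution of $\mathfrak a$, $\psi$ and $I_Y$. Consider a divisor $E$ on it that gives a center of $\mathfrak a''$. As the perturbations are small, $a(E,\mathfrak a)\le0\le a(E,\mathfrak a')$. Since $a(E,\mathfrak a')\le a(E,\mathfrak a)$, both numbers are zero. Hence the image of $E$ is a center of $\mathfrak a$ on which $\psi$ does not vanish identically, and so it belongs to $C(q)$. The equation $a(E,\mathfrak a'')=0$ forces $\operatorname{ord}_EI_Y>0$. By minimality, the image of $E$ is $Y$. Such a divisor exists because $q\in N(\mathfrak a'')\setminus N^-(\mathfrak a'')$. Therefore

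$$N(\mathfrak a'')=N^-(\mathfrak a'')\cup Y. \tag{8}$$

A point $p\in B\setminus N^-(\mathfrak a')$ has $C(p)\subset C(q)$. Thus $C(p)=C(q)$ and $p\in Y$. So $\mathfrak a''$ is adapted.

*Cutting the center.* Rename $\mathfrak a''$ as $\mathfrak a$. Put $B^\circ=B\setminus N^-(\mathfrak a)$, $b=|B^\circ|$ and $y=\dim Y$. If $b\ge\deg Y\cdot m^y$, we stop. This always happens when $y=0$.

Otherwise choose $t$ so large that $I_Y$ is generated in degree $tym$ and

$$\varphi_Y(tym)>b\binom{ty+y}{y}. \tag{9}$$

Let $S$ be a complement to the forms vanishing on $Y$ in the space of forms of degree $tym$. For nonzero $s\in S$ put $\mathfrak b_s=I_Y+(s)$. Given $b$ general points of $Y$, by (9) some such $s$ vanishes on $Y$ to order at least $\nu=ty+1$ at all of them.

Let $p$ be one of these points, and let $E$ be a divisor of log discrepancy zero with image $Y$. At a general point of $E$ above $p$, choose local coordinates on the resolution that begin with $w_0,w_1,\dots,w_y$. Here $E$ is given by $w_0=0$, and $w_1,\dots,w_y$ are pulled back from functions that restrict to coordinates on $Y$ centered at $p$. Blow up with weights $\nu,1,\dots,1$ in these $y+1$ coordinates. The new divisor has image $p$, and $\mathfrak b_s$ has order at least $\nu$ along it. Its log discrepancy for $\mathfrak a^{1-\varepsilon}\mathfrak b_s^{1/t}$ is therefore at most

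$$\nu\varepsilon\operatorname{ord}_E\mathfrak a+y-\nu/t=\nu\varepsilon\operatorname{ord}_E\mathfrak a-1/t .$$

This is negative for small $\varepsilon$, independently of the chosen points. Fix such an $\varepsilon$ for which (a) also holds.

By (c) and the compactness of $\mathbb P(S)$, the tuples in $Y^b$ that lie in $N(\mathfrak a^{1-\varepsilon}\mathfrak b_s^{1/t})$ for some $s$ form a closed set. We have just shown that this set is dense. Hence it contains the tuple $B^\circ$; fix a corresponding $s$.

Let $c\le1/t$ be the least exponent for which $B^\circ\subset N(\mathfrak a^{1-\varepsilon}\mathfrak b_s^c)$. This weighted ideal is adapted. By (a), its centers through points of $B^\circ$ lie in $Y\cap\{s=0\}$, and the other points of $B$ remain in $N^-$. The degree has increased by at most $ym$, and the next selection step gives a center of dimension less than $y$.

The process therefore stops. The final degree exceeds $m\,n(n+1)/2$ by an arbitrarily small amount at most, so it is less than $\delta$. By (b), choose forms $g_i$ of degree $\delta$ with zero set $N(\mathfrak a)$. Also choose $h$ of degree $\delta$ that vanishes on $N^-(\mathfrak a)$ and at no point of $B^\circ$. Statements (I)–(III) follow from adaptedness, (8) and the stopping rule. ■

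We measure how far $A$ is from being $m$-independent by

$$\rho(m)=\max_{\emptyset\ne B\subset A}\frac{|B|}{\varphi_B(m)} .$$

LEMMA 5. *Put $Q=n^2P$. For every integer $m\ge D$ there is an irreducible variety $Y$, of some dimension $y$, such that*

$$|A\cap Y|\ge\deg Y\cdot m^y\qquad\text{and}\qquad\rho(2n^2m)\le Q^y. \tag{10}$$

*Proof.* Put $\delta=n^2m$ and $\rho=\rho(2\delta)$. The function $B\mapsto\varphi_B(2\delta)$ is the rank of a set of evaluation functionals, so it is submodular. Hence the nonpositive function $|B|-\rho\,\varphi_B(2\delta)$ is supermodular, and the subsets of $A$ on which it vanishes are closed under union. Let $A'$ be the largest of them. It is nonempty. It is also invariant under $\Gamma$, because field automorphisms preserve ranks.

Choose a maximal $\delta$-independent subset $B$ of $A'$. Every form of degree $\delta$ that vanishes on $B$ vanishes on $A'$. Apply Lemma 4 to $B$, and let $B^\circ$ and $A^\circ$ be the parts of $B$ and $A'$ where $h\ne0$. Statements (I)–(III) give the first inequality in (10).

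Let $X$ be the common zero set of all $\Gamma$-conjugates of the $g_i$ and of the polynomials (1), homogenized in degree $\delta$. This set is invariant under $\Gamma$. It contains $A'$, since the $g_i$ vanish on the invariant set $A'$. Moreover $X\setminus\{h=0\}\subset Y$. Lemmas 1 and 3 give

$$|A^\circ|\le\deg Y\,(P\delta)^y=Q^y\deg Y\cdot m^y\le Q^y|B^\circ|. \tag{11}$$

The products of $h$ with forms of degree $\delta$ vanish on $A'\setminus A^\circ$ and take arbitrary values on $B^\circ$. Consequently

$$|A'|=\rho\,\varphi_{A'}(2\delta)\ge\rho\,\varphi_{A'\setminus A^\circ}(2\delta)+\rho|B^\circ|\ge|A'\setminus A^\circ|+\rho|B^\circ| .$$

Thus $\rho|B^\circ|\le|A^\circ|$, and (11) gives $\rho\le Q^y$. ■

Iterating Lemma 5 proves the main result of this section. Put

$$\lambda=2n^2(3n^2Q^2)^{\lfloor\log_2n\rfloor+1}=n^{O(\log n)}. \tag{12}$$

THEOREM 1. *The isolated real solutions of the system* (1), *together with all their conjugates over $F$, form a $\lambda D$-independent set.*

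*Proof.* Put $m_0=D$ and $m_{j+1}=Q^2(2n^2m_j+1)$. Let $Y_j$, of dimension $y_j$, be given by Lemma 5 for $m=m_j$. By (10) and (2),

$$\deg Y_{j+1}\cdot m_{j+1}^{\,y_{j+1}}\le|A\cap Y_{j+1}|\le Q^{y_j}\deg Y_{j+1}\,(2n^2m_j+1)^{y_{j+1}} .$$

Hence $2y_{j+1}\le y_j$. Since $y_0\le n$, we have $y_j=0$ for $j=\lfloor\log_2n\rfloor+1$. For this $j$ we get $\rho(2n^2m_j)=1$, and $2n^2m_j\le\lambda D$. ■

COROLLARY 1. *The ideal of $A$ is generated by polynomials over $F$ of degree at most $\lambda D+1$. In particular, if* (1) *has finitely many real solutions, its real radical is generated in this degree.*

*Proof.* By Theorem 1, each monomial of degree $\lambda D+1$ agrees on $A$ with a polynomial of lower degree. These relations reduce every polynomial to one of degree at most $\lambda D$. Hence the ideal is generated by its elements of degree at most $\lambda D+1$. It is defined over $F$ because $A$ is a union of Galois orbits. For the last statement take $F=\mathbb R$. ■

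## 3. THE NORMAL FORM OF A COMPONENT OF THE OPTIMAL SOLUTION SET

In the rest of the paper, $V\subset\mathbb R^n$ is a nonempty set described by a Boolean combination of sign conditions on finitely many real polynomials $p_i$ of degree at most $D$. The optimal solution set of a solvable PPP is of this kind: add to the constraints the equation saying that the objective equals its optimal value.

By the *components* of $V$ we mean the irreducible components of its Zariski closure in $\mathbb C^n$. If $Z$ is a component, then $V\cap Z$ is Zariski dense in $Z$, so $Z$ is defined over $\mathbb R$. The largest dimension of a component is $\dim V$ [3, Section 2.8].

DEFINITION 3. A *normal form* of a component $Z$ of dimension $k$ is a real polynomial system

$$g_1=\cdots=g_{n-k}=0,\qquad h\ne0, \tag{13}$$

together with a choice of $n-k$ *basic variables* among $x_1,\dots,x_n$, such that:

(I) the complex solution set of (13) is the nonempty set $Z\setminus\{h=0\}$;

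(II) at each solution, the Jacobian determinant of the $g_i$ with respect to the basic variables is nonzero.

Its *degree* is the largest degree of a polynomial in (13).

Near each solution, the remaining $k$ variables are thus free parameters, as in a simplex tableau.

Fix a component $Z$ of dimension $k$ and degree $N$, and put $l=n-k$. The case $l=0$ is trivial, so let $l\ge1$. Choose general real linear coordinates $(u,v)\in\mathbb C^k\times\mathbb C^l$. The projection of $Z$ to the $u$-space is then finite of degree $N$, and $|v|\le C(1+|u|)$ on $Z$ for some constant $C$. Write $Z_u\subset\mathbb C^l$ for its fibers.

LEMMA 6. *For some $u^*\in\mathbb R^k$, the fiber $Z_{u^*}$ consists of $N$ distinct points and is $\lambda D$-independent.*

*Proof.* Let $I$ be the set of $i$ for which $p_i$ vanishes on $Z$. By density there is a point $a\in V\cap Z$ that lies on no other component, at which $p_i\ne0$ for $i\notin I$, and at which the projection is a local isomorphism.

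Near $a$, every real solution of the equations $p_i=0$, $i\in I$, gives all the $p_i$ the same signs as $a$ does. It therefore belongs to $V$, and hence to $Z$. So near $a$ these real solutions are exactly the real points of $Z$, and they form the graph of a function of $u$.

Let $F_0\subset\mathbb R$ be a finitely generated field over which $Z$ and the $p_i$ are defined in the coordinates $(u,v)$. Choose a point $(u^*,v^*)$ of the graph such that the entries of $u^*$ are algebraically independent over $F_0$. It is an isolated real solution of

$$p_i=0\quad(i\in I),\qquad u=u^*,$$

which is a system over $F=F_0(u^*)$. Since $Z$ is irreducible, the coordinate ring over $F$ of its fiber at $u^*$ is a field of degree $N$. The fiber therefore consists of the $N$ conjugates of this point. Now apply Theorem 1. ■

It remains to pass from one fiber to polynomials that also have low degree in $u$.

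LEMMA 7. *Put $m=n^2(2\lambda D+1)$. There are real polynomials $g_1,\dots,g_l$ of degree at most $m$ that vanish on $Z$ and for which $\det(\partial g/\partial v)$ is not identically zero on $Z$.*

*Proof.* Put $j=2\lambda D+1$. Multiply the squares of interpolation polynomials for $Z_{u^*}$ by affine functions. This shows that polynomials in $v$ of degree at most $j$ take arbitrary values and first derivatives on $Z_{u^*}$. Choose $(l+1)N$ monomials $\mu_\alpha(v)$ of degree at most $j$ for which these data are linearly independent. The data remain independent on $Z_u$ for all $u$ near $u^*$.

On the polynomials of degree at most $m$, consider the linear map

$$J:\ g\longmapsto\Big(g,\frac{\partial g}{\partial v_1},\dots,\frac{\partial g}{\partial v_l}\Big)\Big|_Z .$$

If $J$ annihilates $\sum a_\alpha(u)\mu_\alpha(v)$, then all the $a_\alpha$ vanish near $u^*$, and so they vanish identically. Thus

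$$\operatorname{rank}J\ge(l+1)N\binom{m-j+k}{k}. \tag{14}$$

Suppose that the $v$-gradients of the polynomials of degree at most $m$ vanishing on $Z$ span a space of dimension $r<l$ over the function field of $Z$. Projection onto some $r$ coordinates is injective on this space. Hence $J(g)$ is determined by the restrictions to $Z$ of $g$ and of $r$ fixed partial derivatives. By (2),

$$\operatorname{rank}J\le lN\binom{m+k}{k}. \tag{15}$$

However, $k(l+1)<n^2$, and so

$$\binom{m-j+k}{k}\Big/\binom{m+k}{k}\ge\Big(1-\frac jm\Big)^k\ge1-\frac{k}{n^2}>\frac{l}{l+1}.$$

This contradicts (14) and (15). The gradients therefore span a space of dimension $l$. Since $Z$ is defined over $\mathbb R$, we can select $l$ real polynomials whose gradients form a basis. ■

Put $\kappa=6n^3\lambda$, so that $\kappa=n^{O(\log n)}$.

THEOREM 2. *Every component of $V$ has a normal form of degree at most $\kappa D$. In particular, this holds for the optimal solution set of every solvable PPP.*

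*Proof.* Take the $g_i$ and $m$ from Lemma 7. Write

$$g(u,v)-g(u,v')=G(u,v,v')(v-v'),$$

where $G$ is a real polynomial matrix with entries of degree less than $m$ and $G(u,v,v)=\partial g/\partial v$. Put

$$h_0(u,v)=\sum_{v'\in Z_u}\det G(u,v,v'),$$

counting the points of the fiber with multiplicity. The trace of a real polynomial under our finite projection is a real polynomial in $u$. Taking the trace does not increase the degree, because $|v'|\le C(1+|u|)$. Hence $h_0$ is a real polynomial of degree at most $nm$.

If $g(u,v)=0$, every term with $v'\ne v$ vanishes, since $v-v'$ lies in the kernel of $G$. Thus $h_0$ vanishes at all solutions of $g=0$ outside $Z$. It also equals $\det(\partial g/\partial v)$ at a general point of $Z$.

By Lemma 7, some maximal minor $h_1$ of the Jacobian matrix of $g$ in the original variables is not identically zero on $Z$. Take the corresponding variables as basic, and put $h=h_0h_1$. Conditions (I) and (II) of Definition 3 hold, and $\deg h\le2nm\le\kappa D$. ■

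## 4. THE DIMENSION FORMULA AND THE ENTIRE SET OF OPTIMAL SOLUTIONS

DEFINITION 4. An *implicit equality at* $x\in V$ is a real polynomial that vanishes on a neighborhood of $x$ in $V$. Let $r(x)$ be the rank of the gradients at $x$ of the implicit equalities at $x$ of degree at most $\kappa D$. Let $V^\circ$ be the set of points of $V$ near which $r$ is constant.

THEOREM 3. *The set $V^\circ$ is open and dense in $V$. At each $x\in V^\circ$ the local dimension of $V$ is $n-r(x)$, and*

$$\dim V=n-\min_{x\in V^\circ}r(x). \tag{16}$$

*Proof.* Implicit equalities with independent gradients at $x$ keep both properties at nearby points of $V$. Hence $r$ is lower semicontinuous. In any nonempty open subset of $V$, the points where $r$ is largest therefore belong to $V^\circ$. This proves density, and openness is clear.

Let $x\in V^\circ$, and let $U$ be a sufficiently small open box around $x$. Then $r$ is constant on $V\cap U$, and $V\cap U$ lies in a manifold of dimension $n-r(x)$.

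The set $V\cap U$ is again described by polynomials of degree at most $D$. Apply Theorem 2 to one of its components $Z$. Choose a point of $V\cap U\cap Z$ that lies on no other component and at which $h\ne0$. At this point the $g_i$ are implicit equalities with independent gradients. Thus

$$r(x)\ge n-\dim Z\ge n-\dim(V\cap U),$$

which proves the local formula. Finally, $V$ contains a relatively open manifold of dimension $\dim V$, and this manifold meets $V^\circ$. This gives (16). ■

The points omitted by the normal forms can be treated by repeating the construction.

COROLLARY 2. *If $\dim V=k$, then $V$ is a finite union of relatively open subsets of the real solution sets of systems of the form* (13). *Each system has a nonsingular Jacobian matrix in its basic variables at every solution, and has degree at most $\kappa^{k+1}D$.*

*Proof.* For each component $Z$ of dimension $k$, take a normal form from Theorem 2. Let $V_Z$ be the set of its solutions that belong to $V$ and at which every $p_i$ not vanishing identically on $Z$ is nonzero. Near such a point the signs of all the $p_i$ are constant on the real solution set. Hence $V_Z$ is open in that set.

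The complement in $V$ of the sets $V_Z$ has dimension less than $k$, and it is described by polynomials of degree at most $\kappa D$. The statement follows by induction on $k$. ■

For isolated optimal solutions, a single system serves for all the points.

COROLLARY 3. *Let a solvable PPP have $s$ inequality constraints and any number of equations, and put $m=(\lambda+s)D$. Its isolated optimal solutions form an $m$-independent set. If the optimal solution set is finite, its ideal is generated in degree $m+1$.*

*Proof.* Write the inequalities as $p_1\ge0,\dots,p_s\ge0$. Let $A_I$ be the set of isolated optimal solutions whose set of active inequalities is $I$. These points are isolated real solutions of the system formed by the equality constraints, the equation for the optimal value, and $p_i=0$ for $i\in I$. By Theorem 1, $A_I$ is $\lambda D$-independent.

The polynomial $\prod_{i\notin I}p_i$ is nowhere zero on $A_I$, and it vanishes on $A_{I'}$ unless $I'\subset I$. Multiply the interpolation polynomials for each $A_I$ by this product. The resulting polynomials have degree at most $m$, and their evaluation matrix is block triangular with nonsingular diagonal blocks. This proves independence. The last statement follows as in Corollary 1. ■

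REMARK 1. Suppose that the optimal solution set is finite, and take a positive measure whose support is that set. By Corollary 3, its moment matrices of orders $m$ and $m+1$ both have rank equal to the number of optimal solutions. This is the flatness condition under which the points are recovered by linear algebra [10]. The corollary does not say that a semidefinite relaxation of this order is exact.

We close with a lower bound for interpolation. The system

$$\prod_{j=1}^{D}(x_i-j)=0,\qquad i=1,\dots,n,$$

has $D^n$ real solutions. The monomials with all exponents less than $D$ form a basis of the functions on them, and reduction to this basis does not increase degrees. The solutions are therefore $m$-independent only if $m\ge n(D-1)$. Thus the linear dependence on $D$ in Theorem 1 is optimal, and the best possible factor in place of $\lambda$ lies between $n$ and $n^{O(\log n)}$.

## REFERENCES

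1. U. Angehrn and Y.-T. Siu, Effective freeness and point separation for adjoint bundles, *Invent. Math.* 122:291–308 (1995).
2. T. Bloom and M. Herrera, De Rham cohomology of an analytic space, *Invent. Math.* 7:275–296 (1969).
3. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
4. M. Chardin, Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique, *Bull. Soc. Math. France* 117:305–318 (1989).
5. M. Chardin and P. Philippon, Régularité et interpolation, *J. Algebraic Geom.* 8:471–481 (1999).
6. M. Goresky and R. MacPherson, *Stratified Morse Theory*, Springer, Berlin, 1988.
7. K. Harris, J. D. Hauenstein, and A. Szanto, Smooth points on semi-algebraic sets, arXiv:2002.04707 (2020).
8. I. L. Kantor, Description of the optimal solution set of the linear programming problem and the dimension formula, *Linear Algebra Appl.* 179:19–32 (1993).
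9. P. Lairez and M. Safey El Din, Computing the dimension of real algebraic sets, in *Proceedings of ISSAC 2021*, ACM, 2021; arXiv:2105.10255.
10. J. B. Lasserre, M. Laurent, and P. Rostalski, Semidefinite characterization and computation of zero-dimensional real radical ideals, *Found. Comput. Math.* 8:607–647 (2008).
11. R. Lazarsfeld, *Positivity in Algebraic Geometry II*, Springer, Berlin, 2004.
12. J. Milnor, On the Betti numbers of real varieties, *Proc. Amer. Math. Soc.* 15:275–280 (1964).
13. M. Mustață, Singularities of pairs via jet schemes, *J. Amer. Math. Soc.* 15:599–615 (2002).
14. R. Neuhaus, Computation of real radicals of polynomial ideals II, *J. Pure Appl. Algebra* 124:261–280 (1998).
15. M.-F. Roy and N. Vorobjov, The complexification and degree of a semi-algebraic set, *Math. Z.* 239:131–142 (2002).
16. M. Safey El Din, Z.-H. Yang, and L. Zhi, On the complexity of computing real radicals of polynomial systems, in *Proceedings of ISSAC 2018*, ACM, 2018, pp. 351–358.
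17. D. Sullivan, Combinatorial invariants of analytic spaces, in *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Math. 192, Springer, 1971, pp. 165–168.
18. M. N. Walsh, The polynomial method over varieties, *Invent. Math.* 222:469–512 (2020).
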